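# How Many Augmentations Remove Double Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Orbanz and Austern found that noise injection with $k$ copies per data point moves the double-descent peak of a ridgeless regressor from $d\approx n$ to $d\approx nk$, and that the peak disappears for $k=\infty$. We study how far this dichotomy extends to other augmentations. No augmentation with a bounded number of sub-Gaussian copies removes the peak, unless the copies cancel on average. This holds for non-linear transformations, under arbitrary dependence between coordinates and between copies. We then show that the lower bound has almost no room for improvement. For Gaussian data, $(\log^* d)^{O(1)}$ copies make the ridgeless regressor as stable as ridge regression, simultaneously at all sample sizes. If the transformations must be i.i.d., $O(\log^8 d)$ copies suffice. Isotropic noise injection needs $\Omega(\sqrt d)$. Finally, $O(J^4)$ copies lower the peak to a power of the $J$-fold iterated logarithm of $d$.

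## 1. Introduction

An augmentation is called *offline* if it replaces each training point by a finite number $k$ of transformed copies, which we call *views*. It is called *online* if fresh views are drawn without limit. Both are commonly regarded as regularizers. For online noise injection this is exact, since least squares then becomes ridge regression [2]. A basic test of a regularizer is whether it removes *double descent*: the risk of minimum-norm least squares has a diverging peak where the sample size $n$ meets the dimension $d$ [7], and a ridge penalty suppresses it [13].

Huang, Orbanz and Austern [9, Section 6] applied this test to offline noise injection. They found that the peak at $d\approx n$ is regularized, but reappears at $d\approx nk$; see also [5]. They also observed numerically that, for correlated noise and for permutations, the augmented design can become singular *without* producing a peak [9, Appendix B.3]. In those examples, another peak remains elsewhere. This raises the question whether a better choice of transformations could make all peaks vanish.

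Earlier results do not decide the question. Holzmüller [8] proved a distribution-free lower bound on the peak for i.i.d. rows in general position. Views are dependent, may be linearly dependent, and share one label, so a singular direction of the design need not receive any label noise. Huang, Ye, Laha and Austern [10] locate peaks for Gaussian designs with simultaneously diagonalizable covariances. The risk formulas of [11, 12] describe the implicit penalty that an augmentation induces.

### 1.1. A non-technical overview

We fix an augmentation scheme in dimension $d$ and consider

$$\text{peak height}\;=\;\sup_n\,\bigl(\text{variance of the ridgeless estimator trained on } n \text{ augmented points}\bigr).$$

The scheme may depend on $d$ but not on $n$. Otherwise, it could simply move the peak away from the given sample size.

**Key findings.**

**1) A bounded number of views never suffices.** For fixed $k$, the peak height diverges with $d$, uniformly over all sub-Gaussian schemes whose views do not cancel (Theorem 1). The proof needs neither Gaussian surrogates nor independence of coordinates.

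**2) A barely unbounded number suffices.** Let $\log^* d$ be the number of logarithms needed to bring $d$ down to $1$. For standard Gaussian data, we obtain the following (Theorem 2 and Proposition 4).

| Scheme | Views | Peak height |
|---|---|---|
| Isotropic noise injection | $k$ | $\Omega(d/k^2)$ |
| Our scheme with i.i.d. transformations | $O(\log^8 d)$ | $O(1)$ |
| Our balanced scheme with $J$ stages, $J$ fixed | $O(J^4)$ | $O\bigl((\log^{(J)}d)^4\bigr)$ |
| Our balanced scheme with $\log^* d$ stages | $(\log^* d)^{O(1)}$ | $O(1)$ |

**3) The singularities are hidden from the labels.** Our designs cross many interpolation thresholds as $n$ grows. Before a group of coordinates reaches its threshold, the task of fitting the labels passes to another group.

**In summary**, the distinction drawn in [9] between fixed and growing $k$ holds in great generality, but the growth required of $k$ is extraordinarily slow.

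**Structure of the article.** Section 2 gives definitions, Section 3 states the results, and Section 4 describes the construction. The appendices contain the proofs.

## 2. Definitions

**Data and augmentation.** The covariates $V_1,V_2,\dots$ are i.i.d. in $\mathbb R^d$. A *$k$-view scheme* is a random tuple $(\phi_1,\dots,\phi_k)$ of measurable maps $\mathbb R^d\to\mathbb R^d$. Each $V_i$ receives an independent copy $(\phi_{i1},\dots,\phi_{ik})$ of the tuple, independent of the data. The scheme is *i.i.d.* if $\phi_1,\dots,\phi_k$ are i.i.d. This is the main setting of [9], and Remark 1(ii) there allows the general case. Write

$$u_{ij}=\phi_{ij}V_i,\qquad \bar u_i=\frac1k\sum_{j\le k}u_{ij},\qquad S_n=\frac1k\sum_{i\le n}\sum_{j\le k}u_{ij}u_{ij}^\top .$$

**Estimates.** For $\lambda\ge0$, define

$$T_n(\lambda)=(S_n+\lambda d\,I)^\dagger(\bar u_1,\dots,\bar u_n)\in\mathbb R^{d\times n},\qquad T_n=T_n(0).$$

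If each view of $V_i$ carries the label $Y_i$, the minimum-norm least squares estimator is $\hat\beta=T_nY$.

**Measuring the peak.** We use

$$\mathcal V_n(\lambda)=\|T_n(\lambda)\|_F^2,\qquad \mathcal V_n=\mathcal V_n(0),\qquad \mathcal K_n=n\|T_n\|_{op}^2\;\ge\;\mathcal V_n .$$

Suppose $Y_i=V_i^\top\beta+\epsilon_i$, where the noise is independent and centered with variance $\sigma^2$. Given the covariates and transformations, the variance term of the risk $\mathbb E\|\hat\beta-\beta\|^2$ is $\sigma^2\mathcal V_n$. This holds both for copied labels and for the oracle labels $u_{ij}^\top\beta+\epsilon_i$ of [9]. In the notation of [9], $\mathcal V_n=n^{-1}\mathrm{Tr}(\bar{\mathbf X}_1^\dagger\bar{\mathbf X}_2\bar{\mathbf X}_1^\dagger)$.

Our lower bounds concern $\mathcal V_n$, and our upper bounds concern the larger quantity $\mathcal K_n$. For comparison, ridge regression with penalty $\delta^2\|b\|^2$ on the mean squared error has $\mathcal K_n\le 1/(4\delta^2)$.

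**Moment conditions.** The lower bound uses a single constant $L\ge1$.

**Assumption 1.** (i) $\mathbb E\exp(\langle u_{1j},v\rangle^2/L)\le2$ for all $j\le k$ and all unit vectors $v$. (ii) $\mathbb E\|\bar u_1\|^2\ge d/L$.

For $V_1\sim\mathcal N(0,I_d)$ and $\delta\in(0,1]$, we call a scheme *$\delta$-mild* if $\mathbb E[\bar u_1\mid V_1]=V_1$ and each $u_{1j}-V_1$ is a mixture of centered Gaussians with covariances at most $2\delta^2I$. By the triangle inequality for the sub-Gaussian norm, such a scheme satisfies Assumption 1 with $L=16$.

**Iterated logarithms.** Set $\ell_0=d$ and $\ell_r=\max\{1,\log\ell_{r-1}\}$. Then $\log^*d=\min\{r:\ell_r=1\}$. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. Theoretical results

The first result rules out every bounded number of views.

**Theorem 1** (Lower bound). *Fix $k\in\mathbb N$ and $L,H\ge1$. There are $\lambda>0$ and $d_0,C_0<\infty$, depending only on $(k,L,H)$, with the following property. For every $d\ge d_0$, and every covariate law and $k$-view scheme satisfying Assumption 1, there is a deterministic $n\le\lceil3L^4\rceil d$ such that*

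$$\mathbb P\bigl(\mathcal V_n\ge\mathcal V_n(\lambda)\ge H\bigr)\;\ge\;1-C_0/d .$$

The second result limits how much Theorem 1 can be strengthened, both in the range of $k$ and in the rate of divergence.

**Theorem 2** (Removing the peak). *Let $V_1\sim\mathcal N(0,I_d)$ and $\delta\in(0,1]$. For all sufficiently large $d$, there are $\delta$-mild schemes for which the following bounds hold with probability at least $1-C/d$.*

*(i) An i.i.d. scheme with $k\le C\log^8d$ has $\sup_{n\ge1}\mathcal K_n\le C\delta^{-2}$.*

*(ii) A scheme with $k\le C(\log^*d)^C$ has $\sup_{n\ge1}\mathcal K_n\le C\delta^{-2}$.*

*(iii) For each fixed $J\ge1$, a scheme with $k\le CJ^4$ has $\sup_{n\ge1}\mathcal K_n\le C\delta^{-2}+CJ^C\ell_J^4$. Here the threshold on $d$ depends on $J$.*

Together, the two theorems confine the necessary number of views to a narrow range.

**Corollary 3.** *Let $V_1\sim\mathcal N(0,I_d)$, and let $H$ be a sufficiently large constant. Let $k^*(d)$ be the least $k$ for which some scheme satisfying Assumption 1 with $L=16$ has $\mathbb P(\sup_n\mathcal V_n<H)\ge1/2$. Then*

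$$k^*(d)\to\infty\qquad\text{and}\qquad k^*(d)=O\bigl((\log^*d)^C\bigr).$$

The noise injection studied in [9, Section 6.1] is far from this optimum.

**Proposition 4** (Noise injection). *Let $u_{ij}=V_i+\delta\xi_{ij}$, where the $V_i$ and $\xi_{ij}$ are independent standard Gaussian vectors, $\delta\in(0,1]$ and $k\le d$. For $n=\lfloor d/k\rfloor$ and every $s>1$,*

$$\mathbb P\Bigl(\mathcal V_n\ge\frac{d}{4sk^2}\Bigr)\ge1-\frac1s .$$

**Remark 1** (Comments on the theorems).

*(i) Scope.* For an i.i.d. scheme, $\mathbb E\langle u_{11},u_{12}\rangle=\mathbb E\|\mathbb E[u_{11}|V_1]\|^2\ge0$, so $\mathbb E\|\bar u_1\|^2\ge\mathbb E\|u_{11}\|^2/k$. Theorem 1 therefore covers every i.i.d. scheme with sub-Gaussian views and $\mathbb E\|u_{11}\|^2=\Omega(d)$. This includes the noise injection, cropping, sign flips and permutations of [9, Section 6.3], with no local dependence condition.

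*(ii) Both parts of Assumption 1 are needed.* The views $(V,-V)$ give $T_n=0$. A single view drawn uniformly from $\{\pm\sqrt d\,e_l\}_{l\le d}$ is isotropic and has $\mathcal V_n=\mathrm{Tr}\,S_n^\dagger\le1$. Hence bounded second moments cannot replace part (i).

*(iii) Risk.* In Theorem 2(i) and (ii), the risk under oracle labels is at most $\|\beta\|^2+C\sigma^2\delta^{-2}$ for all $n$. For arbitrary copied labels, $\|\hat\beta\|^2\le C\delta^{-2}n^{-1}\sum_iY_i^2$. This is not achieved by heavy shrinkage. Mildness gives $\mathbb ES_1=I+\Gamma$ with $0\preceq\Gamma\preceq2\delta^2I$. In the linear model, $\hat\beta$ thus converges to $(I+\Gamma)^{-1}\beta$ as $n\to\infty$, which is within $2\delta^2\|\beta\|$ of $\beta$.

*(iv) What is not shown.* Theorem 1 is proved by compactness and gives no explicit rate. The exact order of $k^*(d)$ remains open, as does the question whether i.i.d. schemes can match Theorem 2(ii) and (iii). The constructions use extremely small weights and are not intended as practical methods.

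## 4. Augmentations without a peak

The construction combines three elementary operations: pasting one block of features onto another, rescaling blocks, and adding noise.

### 4.1. The construction

Fix integers $J\ge1$ and $y$, where $m:=2J+1$ and $16m\le y\le d^{1/10}$. Set

$$g=\Bigl\lfloor\frac d{8m^2(y+1)}\Bigr\rfloor,\qquad D=4mg,\qquad R=16m(y+1)^2,\qquad \rho=\frac{\delta}{\sqrt{y+1}},$$

$$\theta_r=\ell_r^{-3},\qquad \eta_{r+1}=\theta_r^2\qquad(r\ge0).$$

The sequence $\eta_r$ is non-decreasing and at most $1$.

**Cells.** Choose $m$ disjoint sets of coordinates, called *cells*, and name them in order

$$B_0,\;A_0,\;B_1,\;A_1,\;\dots,\;B_{J-1},\;A_{J-1},\;A_J .$$

The subscript is the *stage* of the cell. The $c$-th cell has size $p_c=D+4gc\in(D,2D]$. The remaining $d_Z\ge2Dmy$ coordinates form the *reservoir* $Z$. We write $\Pi_c$ and $\Pi_Z$ for the coordinate projections.

**Linear maps.** Let $(W_a)_{a\in\mathcal A}$ consist of the following $my+J$ maps.

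- For each cell $c$, there are $y$ *paste maps*. Each copies a set of $p_c$ reservoir coordinates into cell $c$ and outputs zero elsewhere. All $my$ source sets are disjoint.
- For each $r<J$, there is one *gain map* $\theta_r\Pi_{A_r}-\Pi_{B_r}$.

**Noise levels.** Let $\Omega$ be diagonal, equal to $0$ on $A_0\cup B_0$ and to $1$ on $Z$. On a cell of stage $r\ge1$ and size $p$, its entries are

$$\omega_l=\eta_r^{\,\min\{1,\,(p-l)/g\}},\qquad l=1,\dots,p .$$

These equal $\eta_r$ up to index $p-g$ and then rise geometrically to $1$.

**The i.i.d. scheme.** Take $J=1$, $y=\lceil\log^4d\rceil$ and $k=1+|\mathcal A|+R$. The transformations are independent copies of

$$\phi v=v+\rho\sum_{a\in\mathcal A}s_aW_av+\delta\,\Omega\xi ,$$

where the $s_a$ are independent uniform signs and $\xi\sim\mathcal N(0,I_d)$.

**The balanced scheme.** Form a list $w_1(v),w_2(v),\dots$ consisting of the vectors $\rho W_av$ and, for each $c\in\{1,\dots,m,Z\}$, of $R$ vectors $\delta R^{-1/2}\Omega\Pi_c\xi$. Each of the latter has its own independent $\xi\sim\mathcal N(0,I_d)$. Let $k$ be the least power of two exceeding the length of the list. Set

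$$\phi_jv=v+\sum_as_{ja}w_a(v),\qquad j\le k,$$

where the columns of $(s_{ja})$ are distinct non-constant columns of the $k\times k$ Sylvester–Hadamard matrix.

In both schemes, $k\le Cm^2y^2$ and $\mathbb E[\bar u_1|V_1]=V_1$. The maps $W_a$ read disjoint sets of coordinates. Given the signs, $u_{1j}-V_1$ is therefore centered Gaussian with covariance $\rho^2\sum_aW_aW_a^\top+\delta^2\Omega^2\preceq2\delta^2I$. Both schemes are thus $\delta$-mild.

**Proposition 5.** *Let $V_1\sim\mathcal N(0,I_d)$, with $d$ sufficiently large. For either scheme, with probability at least $1-C/d$,*

$$\sup_{n\ge1}\mathcal K_n\;\le\;C\delta^{-2}+Cm^C\,\ell_J^4/y .$$

Theorem 2(i) is the i.i.d. case of this bound. For (ii), take the balanced scheme with $J=\log^*d$ and $y=16m\lceil m^C\rceil$. For (iii), take it with $y=16m$.

### 4.2. How the construction works

The following description is informal. Each data point imposes $y+1$ linear conditions on each cell. A cell with spare dimensions can produce any fitted values cheaply. Once $yn$ exceeds its size, the paste maps act on it like a ridge penalty. In between, it crosses its own interpolation threshold, where its coefficients can exceed its fitted values by a factor of up to $\theta_r^{-1}$. The cells cross one at a time.

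1. Because of the gain map, $A_r$ can fit the labels cheaply only if $B_r$ produces $\theta_r$ times the same fitted values. So $B_r$ crosses its threshold with an output of order $\theta_r$, which is harmless.
2. After that, $A_r$ is much more expensive than $A_{r+1}$. The fit moves to $A_{r+1}$, and $A_r$ also crosses with an output of order $\theta_r$.
3. The cell $A_{r+1}$ has to be very cheap for this to work. However, its graded noise spreads out its threshold, so its amplification is only of order $\log^2(1/\eta_{r+1})$.

Each stage thus replaces the height of the peak by a power of its logarithm.

**Remark 2** (Related work). (i) The closest precursor of Theorem 1 is [8]. For $k=1$ and designs of full rank, it gives the explicit bound $\mathbb E\mathcal V_n\ge n/(d+1-n)$ for isotropic data and $n\le d$. (ii) The model of [10] attaches independent noise to every row. Our construction relies on the views sharing a label, as in [9]. The "invisible" singularities observed in [9] were its starting point. (iii) It is known that decaying spectra temper the variance of interpolators [3], and the split into leading and trailing coordinates in Lemma 7 follows an idea of [1].

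# Appendices

**Appendix A** lists auxiliary results. **Appendix B** proves Theorem 1. **Appendix C** proves Proposition 5, and hence Theorem 2. **Appendix D** proves Proposition 4.

## A. Auxiliary results

Let $\bar S_n=\sum_{i\le n}\bar u_i\bar u_i^\top$. By Jensen's inequality, $\bar S_n\preceq S_n$. With $Q=(S_n+\lambda dI)^\dagger$, this gives

$$T_n(\lambda)T_n(\lambda)^\top=Q\bar S_nQ\preceq QS_nQ. \tag{1}$$

Each $\bar u_i$ lies in the range of $S_n$, so $\mathcal V_n(\lambda)$ is non-increasing on $[0,\infty)$.

For an $a\times b$ matrix, $s_{\min}$ denotes the smallest of its $\min(a,b)$ singular values. We use four standard facts.

**(F1)** [4, Theorem II.13] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** [6] A $b\times b$ standard Gaussian matrix satisfies $\mathbb P(s_{\min}\le\varepsilon/\sqrt b)\le C\varepsilon$. By passing to a square submatrix, the same holds for a rectangular matrix whose smaller dimension is $b$.

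**(F3)** [14, Theorem 4.6.1] For $a\ge b$, the singular values of an $a\times b$ matrix of independent uniform signs lie within $C(\sqrt b+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$.

**(F4)** If $I_1,I_2,\dots$ are i.i.d. indicators, then $\mathbb P(\sup_q q^{-1}\sum_{i\le q}I_i>1/2)\le2\,\mathbb EI_1$. This is Doob's inequality for the reverse martingale of averages.

## B. Proof of the lower bound

### B.1. Proof overview

We hold out one augmented data point. A $k\times k$ matrix $M(t)$ records how its views overlap with the directions left almost unconstrained by $td$ other points. As $t$ grows, the label direction eventually leaves the range of $M(t)$. Just before it does, fitting the held-out label requires a large coefficient vector. Sub-Gaussianity makes $M$ log-Lipschitz, so this blow-up is not integrable in $t$. That contradicts a uniform bound on the variance.

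### B.2. Proof of Theorem 1

Write $t^*=\lceil3L^4\rceil$ and $H'=H+1$.

**Step 1: Reduction to expectations.** Let $\lambda>0$. By (1), $0\preceq Q\bar S_nQ\preceq(4\lambda d)^{-1}I$. Resampling one data point with its views changes $Q$ by a matrix of rank at most $2k$, and $\bar S_n$ by one of rank at most $2$. It therefore changes $Q\bar S_nQ$ by a matrix of rank at most $6k$, and $\mathcal V_n(\lambda)$ by at most $3k/(2\lambda d)$. The Efron–Stein inequality gives

$$\mathrm{Var}\,\mathcal V_n(\lambda)\le\frac{2k^2t^*}{\lambda^2d}\qquad\text{for }n\le t^*d .$$

By Chebyshev's inequality, it suffices to find $\lambda$ and $d_0$ such that $\max_{n\le t^*d}\mathbb E\mathcal V_n(\lambda)\ge H'$ for all admissible models with $d\ge d_0$.

Suppose there are none. Since $\mathcal V_n(\lambda)$ is monotone in $\lambda$, there is then a sequence of admissible models with $d\to\infty$ such that, for every fixed $\lambda>0$, eventually

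$$\mathbb E\mathcal V_n(\lambda)\le H'\qquad\text{for all }n\le t^*d. \tag{2}$$

**Step 2: A held-out point.** Let $u_1,\dots,u_k$ be the views of an additional independent point. Let $U$ be the $k\times d$ matrix with rows $k^{-1/2}u_j^\top$, and let $e=k^{-1/2}(1,\dots,1)^\top$. Then $U^\top e$ is the mean view. For $t\in[0,t^*]$ and $n=\lfloor td\rfloor$, define

$$M_d(t,\lambda)=\lambda\,U(S_n+\lambda dI)^{-1}U^\top,$$

$$F_d(t,\lambda)=\min_b\bigl\{\|Ub-e\|^2+b^\top S_nb+\lambda d\|b\|^2\bigr\}=\lambda\,e^\top\bigl(\lambda I+M_d(t,\lambda)\bigr)^{-1}e .$$

The last equality is the Woodbury identity. In the Loewner order, $M_d$ decreases in $t$ and increases in $\lambda$. Also, $M_d(0,\lambda)=UU^\top/d$, and $F_d\in[0,1]$ increases in $\lambda$.

The minimizer is $b(\lambda)=(S_n+U^\top U+\lambda dI)^{-1}U^\top e$. It is distributed as a column of $T_{n+1}(\lambda)$, so $\mathbb E\|b(\lambda)\|^2=\mathbb E\mathcal V_{n+1}(\lambda)/(n+1)$ by exchangeability. For $\lambda'<\lambda$, insert $b(\lambda')$ into the problem defining $F_d(t,\lambda)$. By (2), eventually

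$$\mathbb E[F_d(t,\lambda)-F_d(t,\lambda')]\le\lambda d\,\mathbb E\|b(\lambda')\|^2\le\lambda H'/t\qquad(0<t<t^*). \tag{3}$$

Moreover, $1-F_d=e^\top Ub(\lambda)$. Exchangeability and $\bar S_{n+1}\preceq S_{n+1}$ give

$$\mathbb E[1-F_d(t,\lambda)]=\frac{\mathbb E\,\mathrm{Tr}\bigl(\bar S_{n+1}(S_{n+1}+\lambda dI)^{-1}\bigr)}{n+1}\le\frac1t. \tag{4}$$

Let $\Delta\succeq0$ be independent of $U$, with $\mathrm{Tr}\,\Delta\le\alpha$ for a constant $\alpha>0$. Diagonalizing $\Delta$ and applying Jensen's inequality to Assumption 1(i) shows that

$$\mathbb E\exp\bigl(\mathrm{Tr}(U\Delta U^\top)/(L\alpha)\bigr)\le2. \tag{5}$$

For $s<t$, we have $M_d(s,\lambda)-M_d(t,\lambda)=U\Delta U^\top/d$ with

$$\Delta=\lambda d\bigl[(S_{\lfloor sd\rfloor}+\lambda dI)^{-1}-(S_{\lfloor td\rfloor}+\lambda dI)^{-1}\bigr].$$

Here $0\preceq\Delta\preceq I$ and $\operatorname{rank}\Delta\le k((t-s)d+1)$. So (5) applies with $\alpha=k((t-s)d+1)$.

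**Step 3: A limiting process.** Restrict $t$ to dyadic rationals and $\lambda$ to $\{2^{-l}:l\in\mathbb N\}$. By (5) with $\Delta=I$, this countable family of matrices is tight. Along a subsequence, it converges jointly in law to a family $M(t,\lambda)$.

Define $F$ from $M$ by the formula above, and let $M(t)=\lim_{\lambda\downarrow0}M(t,\lambda)$. The monotonicity properties, (3) and (4) pass to the limit. By Fatou's lemma, each of the processes $\mu=\mathrm{Tr}\,M(\cdot,\lambda)$ and $\mu=\mathrm{Tr}\,M(\cdot)$ satisfies

$$\mathbb E\exp\Bigl(\frac{\mu(s)-\mu(t)}{Lk(t-s)}\Bigr)\le2\qquad(s<t).$$

The probability that $\mu$ drops by more than $Lk\,l\,2^{-l}$ on some dyadic interval of length $2^{-l}$ is thus at most $2t^*(2/\mathrm e)^l$. This is summable in $l$. By the Borel–Cantelli lemma and monotonicity, almost surely

$$0\le\mu(s)-\mu(t)\le CLk\,(t-s)\log\frac1{t-s}\qquad\text{whenever }t-s>0\text{ is small enough}. \tag{6}$$

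The matrix increments are positive semi-definite, so they are controlled by their traces. All the processes therefore extend continuously to $[0,t^*]$. By monotonicity in $t$ and continuity, $M(t,\lambda)\downarrow M(t)$ for every $t$. By bounded convergence, (3) holds for $F$ at every $t\in(0,t^*)$.

**Step 4: The label direction leaves the range.** Let $\mathcal W(t)$ be the range of $M(t)$, and let $e_0$ be the orthogonal projection of $e$ onto $\mathcal W(0)$. Since $M(t,\lambda)\preceq M(0)$, we can write

$$F(t,\lambda)=1-\|e_0\|^2+\lambda\psi(t,\lambda),\qquad\psi(t,\lambda):=e_0^\top\bigl(\lambda I+M(t,\lambda)\bigr)^{-1}e_0 .$$

If $e_0\in\mathcal W(t)$, then $\psi(t,\lambda)\le e_0^\top M(t)^\dagger e_0$. Hence

$$\lim_{\lambda\downarrow0}F(t,\lambda)=1-\|e_0\|^2\qquad\text{on the event }\{e_0\in\mathcal W(t)\}. \tag{7}$$

By (5), $\mathbb E(\mathrm{Tr}\,M(0))^2\le2L^2$. By Assumption 1(ii) and uniform integrability, $\mathbb E\,e^\top M(0)e\ge1/L$. Since $e^\top M(0)e\le\|e_0\|\,\mathrm{Tr}\,M(0)$, the Cauchy–Schwarz inequality yields

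$$\mathbb E\|e_0\|^2\ge\frac1{2L^4}>\frac1{t^*}.$$

If $e_0\in\mathcal W(t^*)$ almost surely, this would contradict (4) and (7). The event $\mathcal E=\{e_0\notin\mathcal W(t^*)\}$ therefore has positive probability.

**Step 5: The exit is not integrable.** Let $\psi(t)$ be the increasing limit of $\psi(t,\lambda)$ as $\lambda\downarrow0$. The integrand in (3) is non-negative, so we may restrict it to the event $\{e_0\in\mathcal W(t)\}$. Let $\lambda'\downarrow0$ using (7), divide by $\lambda$, and let $\lambda\downarrow0$. This gives

$$\mathbb E\bigl[\psi(t)\mathbb I\{e_0\in\mathcal W(t)\}\bigr]\le H'/t .$$

By Tonelli's theorem,

$$\int_0^{t^*}t\,\psi(t)\,\mathbb I\{e_0\in\mathcal W(t)\}\,dt<\infty\qquad\text{almost surely}. \tag{8}$$

On $\mathcal E$, let $\tau=\inf\{t:e_0\notin\mathcal W(t)\}$. The subspaces $\mathcal W(t)$ decrease, and the rank of a continuous matrix function is lower semi-continuous. So $\mathcal W$ is constant on a right neighborhood of every $t<t^*$. It follows that $e_0\notin\mathcal W(\tau)$, and in particular $\tau>0$.

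Choose a unit vector $w\in\ker M(\tau)$ with $\langle w,e_0\rangle\ne0$. By the Cauchy–Schwarz inequality, $\psi(t,\lambda)\ge\langle w,e_0\rangle^2/(\lambda+w^\top M(t,\lambda)w)$. For $t<\tau$ close to $\tau$, (6) then gives

$$\psi(t)\ge\frac{\langle w,e_0\rangle^2}{w^\top(M(t)-M(\tau))w}\ge\frac{\langle w,e_0\rangle^2}{CLk\,(\tau-t)\log\frac1{\tau-t}} .$$

The right-hand side is not integrable at $\tau$, while $e_0\in\mathcal W(t)$ for all $t<\tau$. So (8) fails on $\mathcal E$, which is a contradiction. ∎

## C. Proof of Proposition 5

We write $a\lesssim b$ for $a\le Cm^Cb$, and $a\asymp b$ for equality up to absolute constant factors. Let $N=(y+1)n$. Until the last step we assume $N\le4D$, which implies $n\le g$.

### C.1. Notation and a good event

Let $X=D^{-1/2}(V_1,\dots,V_n)^\top$, with column blocks $X_c$ and $X_Z$. Let $\tilde X_c$ be the $yn\times p_c$ matrix whose rows are the vectors $D^{-1/2}W_aV_i$ restricted to cell $c$, where $i\le n$ and $W_a$ runs over the paste maps of that cell. The stacked matrix

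$$G_c=\begin{pmatrix}X_c\\ \tilde X_c\end{pmatrix}\in\mathbb R^{N\times p_c}$$

has i.i.d. $\mathcal N(0,1/D)$ entries. With probability at least $1-C/d$, the following hold for all $c$ and all $n$ with $N\le4D$.

**(E1)** $\|G_c\|_{op}\le C$. All singular values of $X_c$ are $\asymp1$, and all those of $X_Z$ are $\asymp\kappa:=\sqrt{d_Z/D}\ge1$.

**(E2)** If $q\le p_c$ and $|q-N|\ge g/(2\log d)$, the matrix of the first $q$ columns of $G_c$ has $s_{\min}\ge|q-N|/(8D)$. If $yn\ge p_c+g$, then $s_{\min}(\tilde X_c)\ge(yn-p_c)/(8D)$.

**(E3)** $s_{\min}(G_c)\ge d^{-3}=\theta_0$ for the two cells of stage $0$.

Properties (E1) and (E2) follow from (F1) and a union bound. For (E2), note that $|\sqrt q-\sqrt N|\ge|q-N|/(4\sqrt D)$, and take $t$ equal to half of this lower bound. Then $t^2\ge g/(Cm\log^2d)\ge\sqrt d$ for large $d$. The matrix $\tilde X_c$ is treated in the same way. Property (E3) follows from (F2) with $\varepsilon=d^{-2}$ and a union bound over $n\le d$.

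Call a cell *alive* if $N\le p_c-2g$, and *dead* if $N\ge p_c+2g$. Consecutive cell sizes differ by $4g$. Hence all cells before a dead cell are dead, and all cells after a cell that is not dead are alive. By (E2),

$$s_{\min}(G_c)\gtrsim1\ \text{ if $c$ is alive},\qquad s_{\min}(\tilde X_c)\gtrsim1\ \text{ if $c$ is dead}. \tag{9}$$

In the first case $G_c$ is surjective, and in the second $\tilde X_c$ is injective.

For $z\in\mathbb R^n$, the vector $\sqrt D\,T_nz$ is the minimum-norm minimizer of

$$\mathcal L(b)=\frac1{kD}\sum_{i\le n}\sum_{j\le k}\bigl(u_{ij}^\top b-\sqrt D\,z_i\bigr)^2 .$$

Write $b_c$ and $\Omega_c$ for the restrictions of $b$ and $\Omega$ to cell $c$. Define $\Lambda_c(v)^2=\|\tilde X_cv\|^2+\|\Omega_cv\|^2$ and

$$\Lambda(b)^2=\sum_{c\le m}\Lambda_c(b_c)^2+\sum_{r<J}\bigl\|\theta_rX_{A_r}b_{A_r}-X_{B_r}b_{B_r}\bigr\|^2+\|b_Z\|^2 .$$

Equivalently, $\Lambda(b)^2=D^{-1}\sum_{i,a}\langle W_aV_i,b\rangle^2+\|\Omega b\|^2$. Finally, let $q_c(x)=\min\{\Lambda_c(v):X_cv=x\}$ be the least cost at which cell $c$ can produce the fitted values $x$.

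### C.2. Two lemmas

**Lemma 6** (Effective penalty). *With probability at least $1-C/d$, for all $n$ with $D\le N\le4D$ and all $b$ and $z$,*

$$\mathcal L(b)\asymp\|Xb-z\|^2+\rho^2\Lambda(b)^2. \tag{10}$$

*For the balanced scheme, every minimizer $b$ of $\mathcal L$ also satisfies*

$$\Lambda_c(b_c)\le C\,q_c(X_cb_c)\qquad\text{for every cell }c. \tag{11}$$

*Proof.* Since $d\le4m(y+1)D$, we have $Rn\ge4d$. Also, $\delta^2n/D=\rho^2N/D\asymp\rho^2$.

For the balanced scheme, orthogonality of the Hadamard columns gives the identity

$$\mathcal L(b)=\|Xb-z\|^2+\frac{\rho^2}D\sum_{i,a}\langle W_aV_i,b\rangle^2+\frac{\delta^2}{RD}\sum_{c\in\{1,\dots,m,Z\}}\|\Xi_c\Omega_cb_c\|^2 .$$

Each $\Xi_c$ is a standard Gaussian matrix with $Rn$ rows and at most $d$ columns. By (F1), its singular values are $\asymp\sqrt{Rn}$, which proves (10). If we vary $b_c$ while keeping $X_cb_c$ fixed, only the paste and noise terms of cell $c$ change. Their sum is $\asymp\rho^2\Lambda_c(b_c)^2$, which proves (11).

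For the i.i.d. scheme, the vector of the $k$ residuals of point $i$ is $E_if_i+\delta\,\Xi_i\Omega b$. Here $\Xi_i$ is a $k\times d$ standard Gaussian matrix, $E_i$ consists of a column of ones followed by the $|\mathcal A|$ columns of signs, and

$$f_i=\bigl(V_i^\top b-\sqrt Dz_i,\ (\rho\langle W_aV_i,b\rangle)_{a\in\mathcal A}\bigr).$$

Multiplying the rows of $E_i$ by independent signs preserves its singular values and produces a matrix of independent signs. We have $|\mathcal A|=o(k)$ and $k\ge\log^8d$. By (F3) and a union bound, the singular values of all the $E_i$ are $\asymp\sqrt k$. By (F1), the stack of the $\Xi_i$ has norm at most $C\sqrt{kn}$. The triangle inequality now gives the upper bound in (10).

For the lower bound, project the residual vector of each point onto the $R$-dimensional orthogonal complement of the range of $E_i$. Given the signs, the projected matrices $\Xi_i$ stack to an $Rn\times d$ standard Gaussian matrix. Since $R\ge k/2$, (F1) shows that

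$$\delta^2kn\|\Omega b\|^2\le CkD\,\mathcal L(b).$$

The triangle inequality then gives $k\sum_i\|f_i\|^2\le CkD\,\mathcal L(b)$. Adding these two bounds completes the proof. ∎

**Lemma 7** (Graded cells). *Assume (E1), (E2) and $D\le N\le4D$. Let $c$ be a cell of stage $r\ge1$.*

*(i) If $c$ is alive, then $q_c(x)\lesssim\eta_r\|x\|$ for all $x$.*

*(ii) Whether or not $c$ is alive, $\Lambda_c(v)\le Cq_c(x)$ implies $\|v\|\lesssim\ell_r^2\,(\|X_cv\|+\|x\|)$.*

*Proof.* Write $p=p_c$. For (i), solve $G_cv=(x,0)$ using only the first $p-g$ coordinates. By (E2), there is a solution with $\|v\|\lesssim\|x\|$. Its cost is $\Lambda_c(v)=\eta_r\|v\|$.

For (ii), let $h=\lfloor g/\ell_r\rfloor$, $\nu=\min\{N,p\}$ and $\omega=\omega_\nu$. Then $h\ge g/(2\log d)$ and $D/h\lesssim\ell_r$. Since $\log(1/\eta_r)\le6\ell_r$, two weights whose indices differ by at most $h$ are within a factor $\mathrm e^6$ of each other. We claim that, for all $x$ and $v$,

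$$q_c(x)\lesssim\ell_r\,\omega\|x\|\qquad\text{and}\qquad\|v\|\lesssim\ell_r\bigl(\|X_cv\|+\Lambda_c(v)/\omega\bigr).$$

Together, these imply (ii).

For the first claim, suppose that $N+h\le p$. Solve $G_cv=(x,0)$ on the first $N+h$ coordinates. By (E2), we can take $\|v\|\lesssim\ell_r\|x\|$, and all weights involved are at most $\mathrm e^6\omega$. If instead $N+h>p$, then $\omega\ge\mathrm e^{-6}$, and $v=X_c^\dagger x$ has cost at most $C\|x\|$ by (E1).

For the second claim, write $v=v'+v''$, where $v'$ is the part of $v$ on the first $\nu-h$ coordinates. The weights on the remaining coordinates are at least $\mathrm e^{-6}\omega$, so $\|v''\|\le\mathrm e^6\Lambda_c(v)/\omega$. Since $\nu-h\le N-h$, (E1) and (E2) give

$$\|v'\|\lesssim\ell_r\|G_cv'\|\le\ell_r\bigl(\|X_cv\|+\Lambda_c(v)+C\|v''\|\bigr).$$

The claim follows because $\omega\le1$. ∎

### C.3. Completing the proof

Work on the events above. Fix a unit vector $z$, and let $b=\sqrt D\,T_nz$ and $x_c=X_cb_c$. Steps 1–4 show that $\|b\|\lesssim\ell_J^2$ whenever $N\le4D$. Since $n/D\le4/y$, this gives $\mathcal K_n\lesssim\ell_J^4/y$ in that range.

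**Step 1: Small samples, $N<D$.** Both cells of stage $0$ are alive. By (9), there is a vector $b'$ supported on $A_0\cup B_0$, with $\|b'\|\lesssim1$, such that

$$G_{A_0}b'_{A_0}=\Bigl(\frac z{1+\theta_0},\,0\Bigr),\qquad G_{B_0}b'_{B_0}=\Bigl(\frac{\theta_0z}{1+\theta_0},\,0\Bigr).$$

Then $Xb'=z$, $\Omega b'=0$, and $\langle W_aV_i,b'\rangle=0$ for all $i$ and $a$. So $\mathcal L(b')=0$, and therefore $\|b\|\le\|b'\|\lesssim1$.

**Step 2: Basic bounds for $D\le N\le4D$.** Comparing $b$ with $0$ in (10) gives $\|Xb\|\le C$. Comparing it with any $b'$ such that $Xb'=z$ gives

$$\Lambda(b)\le C\Lambda(b'). \tag{12}$$

Choose $b'$ supported on the reservoir, with $b'_Z=X_Z^\dagger z$. This shows that $\Lambda(b)\le C/\kappa$. Hence $\|b_Z\|\le C$ and $\|X_Zb_Z\|\le C$. By (9),

$$\|b_c\|\lesssim\Lambda(b)\le C\qquad\text{for every dead cell }c. \tag{13}$$

We also use repeatedly that $\|x_c\|\le C\|b_c\|$, by (E1).

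**Step 3: The last stage.** Suppose $A_{J-1}$ is dead. Then every cell other than $A_J$ is dead, so $\|x_{A_J}\|\lesssim1$ by Step 2. Applying (12) to vectors supported on $A_J$ gives $\Lambda_{A_J}(b_{A_J})\le Cq_{A_J}(z)$. By Lemma 7(ii), $\|b_{A_J}\|\lesssim\ell_J^2$. Hence $\|b\|\lesssim\ell_J^2$.

**Step 4: The earlier stages.** Otherwise, let $r<J$ be the first stage for which $A_r$ is not dead. The cells of earlier stages are dead, and those of later stages are alive.

We build a competitor $b'$ from stage $r+1$ alone. If $r+1=J$, give $A_J$ the fitted values $z$. If not, give $A_{r+1}$ the fitted values $z/(1+\theta_{r+1})$, and give $B_{r+1}$ these values multiplied by $\theta_{r+1}$. In both cases, $Xb'=z$ and the gain terms of $\Lambda(b')$ vanish. Lemma 7(i) and (12) give

$$\Lambda(b)\lesssim\eta_{r+1}=\theta_r^2. \tag{14}$$

All weights in later cells are at least $\eta_{r+1}$, so these cells have $\|b_c\|\lesssim1$. Only $A_r$ and $B_r$ remain. Subtracting all other contributions from $Xb$, and using (14) for the gain term, we obtain

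$$\|x_{A_r}+x_{B_r}\|\lesssim1,\qquad\|\theta_rx_{A_r}-x_{B_r}\|\lesssim\theta_r^2. \tag{15}$$

It follows that $\|x_{A_r}\|\lesssim1$ and $\|x_{B_r}\|\lesssim\theta_r$.

We next show that, for $c\in\{A_r,B_r\}$,

$$\|b_c\|\lesssim\theta_r^{-1}\bigl(\|x_c\|+\Lambda(b)\bigr),\qquad\text{and}\qquad\|b_c\|\lesssim\|x_c\|+\Lambda(b)\ \text{ if $c$ is alive}. \tag{16}$$

- If $r=0$, a vector supported on cell $c$ and lying in $\ker G_c$ is orthogonal to every view. Since $b$ has minimum norm, $b_c\perp\ker G_c$. Thus $\|b_c\|\le\|G_cb_c\|/s_{\min}(G_c)$, and (16) follows from (E3) and (9).
- If $r\ge1$, then $J\ge2$, so the scheme is balanced and (11) holds. Lemma 7(ii) gives $\|b_c\|\lesssim\ell_r^2\|x_c\|\le\theta_r^{-1}\|x_c\|$. If $c$ is alive, Lemma 7(i) gives $\eta_r\|b_c\|\le\Lambda_c(b_c)\lesssim\eta_r\|x_c\|$.

By (14) and (16), $\|b_{B_r}\|\lesssim1$. For $A_r$, there are two cases.

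- If $B_r$ is not dead, then $A_r$ is alive. The second bound in (16) gives $\|b_{A_r}\|\lesssim1$.
- If $B_r$ is dead, then (13) and (14) give $\|x_{B_r}\|\lesssim\theta_r^2$. By (15), $\|x_{A_r}\|\lesssim\theta_r$. The first bound in (16) gives $\|b_{A_r}\|\lesssim1$.

Hence $\|b\|\lesssim1$. The argument involves no induction over stages, so the exponent of $m$ hidden in $\lesssim$ is an absolute constant.

**Step 5: Large samples, $N>4D$.** Let $n_1=\lfloor4D/(y+1)\rfloor$. For large $d$, we have $yn_1\ge3D\ge p_c+D$ for every cell. At $n=n_1$, (E2) therefore gives $\Lambda(v)\ge\|v\|/8$ for all $v\in\mathbb R^d$. By (10) with $z=0$,

$$S_{n_1}\succeq C^{-1}\delta^2n_1I$$

with probability at least $1-C/d$.

Split the data sequence into consecutive batches of size $n_1$. By (F4), with probability at least $1-C/d$, at least half of the first $q$ batches satisfy this bound, simultaneously for all $q$. Then $S_n\succeq(4C)^{-1}\delta^2nI$ for all $n\ge n_1$. By (1), $\mathcal K_n\le n\|S_n^{-1}\|_{op}\le4C\delta^{-2}$ for all such $n$. ∎

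## D. Proof of Proposition 4

Since $nk\le d$, the views are almost surely linearly independent, and the estimator interpolates. Let $\mathcal H$ be the orthogonal complement of all the differences $u_{ij}-\bar u_i$. It has dimension $d-n(k-1)$ and is independent of the means $\bar u_i\sim\mathcal N(0,(1+\delta^2/k)I)$.

The vector $T_nz$ is the minimum-norm $b\in\mathcal H$ with $\bar u_i^\top b=z_i$ for all $i$. So $\mathcal V_n$ is the trace of the inverse Gram matrix of the projections of $\bar u_1,\dots,\bar u_n$ onto $\mathcal H$. Hence $\mathcal V_n=\sum_{i\le n}\Delta_i^{-2}$, where $\Delta_i$ is the distance from the $i$-th projection to the span of the others. We have

$$\mathbb E\Delta_i^2=(1+\delta^2/k)(d-nk+1)\le2k .$$

By the Cauchy–Schwarz and Markov inequalities, with probability at least $1-1/s$,

$$\mathcal V_n\ge\frac{n^2}{\sum_i\Delta_i^2}\ge\frac n{2sk}\ge\frac d{4sk^2}. \qquad ∎$$
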